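# A SHARP FUZZY SUM RULE FOR VISCOSITY SUBDERIVATIVES AND THE BANACH SPACES IN WHICH IT HOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a uniform local minimum of a finite sum of lower semicontinuous functions on a smooth Banach space, the fuzzy sum rule of Borwein and Zhu provides viscosity subderivatives $x_n^*$ at nearby points $x_n$ that almost cancel and for which $\|x_n^*\|\operatorname{diam}\{x_1,\dots,x_N\}$ is small. We replace the diameter by $\omega(\operatorname{diam})$, where $\omega$ is a modulus. For every nonzero Banach space and every bornology $\beta$, the resulting rule is valid if and only if $\omega$ satisfies Osgood's condition and the space has a Lipschitz $\beta$-smooth bump function. Sufficiency comes from a stronger statement: subderivatives of norm at most $k$ can be found on configurations whose diameters are summable in $k$. For necessity we construct, on every space without such a bump, a bounded Lipschitz function with no $\beta$-viscosity subderivative at any point. Consequently, trustworthiness and dense subdifferentiability for this subderivative are each equivalent to the existence of the bump. So is uniqueness of bounded Lipschitz $\beta$-viscosity solutions of $u+\|Du\|=0$.

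**Key words.** viscosity subderivative, fuzzy sum rule, Osgood condition, bump function, Borsuk–Ulam theorem, Hamilton–Jacobi equations

**AMS subject classifications.** 49J52, 46G05, 46B20, 49L25

**1. Introduction.** A fuzzy sum rule gives up evaluating all the summands at one point and, in exchange, applies to very irregular functions. The subderivatives it produces may become large as the points draw together, and applications often depend on how large. Borwein and Zhu [4, Thm. 2.9], refining a rule of Borwein and Ioffe [2], showed that one can arrange

$$\|x_n^*\|\operatorname{diam}\{x_1,\dots,x_N\}<\varepsilon. \tag{1}$$

They assumed a $\beta$-smooth norm and noted that a Lipschitz $\beta$-smooth bump function is enough [4, Rem. 2.14]. The aim of this paper is to find the best possible form of (1) and the exact class of spaces in which the rule holds.

Later work has developed the rule in other directions. Zhu [22] proved a nonlocal version with the estimate (1). Borwein, Mordukhovich, and Shao [3] related sum rules with controlled Lipschitz ranks to other variational principles. A qualification condition on the summands is unavoidable in infinite dimensions [21]. Such conditions were analyzed by Lassonde [16] and by Fabian, Kruger, and Mehlitz [11], and were extended to infinite sums in [14]. We know of no improvement of the order of (1) for general summands.

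Our first result is such an improvement. Suppose that the space has a Lipschitz $\beta$-smooth bump and that the sum has a uniform local minimum, which is the hypothesis used in the proof in [4]. We obtain a sequence of configurations in which the $k$th has subderivatives of norm at most $k$ and diameter $d_k$, with $\sum_k d_k<\infty$. Hence the diameter in (1) can be replaced by $\omega(\operatorname{diam})$ for any modulus with $\int_0^1dr/\omega(r)=\infty$, such as one equal to $r\log(1/r)$ near $0$. Both statements are optimal, even on the real line.

Our second and harder result is that the bump is necessary. Several converses of this general kind are known. For the Fréchet subdifferential defined by a limit, the fuzzy sum rule characterizes Asplund spaces [9, 12]. Fabian and Mordukhovich [12] showed that smoothness of the space is needed for the smooth variational principles, in which the supporting function is global. Fabian, Hájek, and Vanderwerff [10] proved that supportability by functions with locally Hölder derivative characterizes superreflexivity.

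A viscosity subderivative, however, supplies a smooth function only on a small neighborhood. If the norm is locally uniformly rotund, a smooth local support of $-\|\cdot\|^2$ readily gives a bump, but a general Banach space has no such norm. We prove, with no geometric assumption and for every bornology, that a space without a Lipschitz $\beta$-smooth bump carries a bounded Lipschitz function with no $\beta$-viscosity subderivative anywhere. In particular, the implications $H_\beta^-\Rightarrow T_\beta\Rightarrow S_\beta^+\Rightarrow S_\beta$ of [4, Rem. 2.16] can all be reversed. This includes an answer to the question raised there about the last of them.

The sum rules and their optimality occupy §2. In §3 we construct the nowhere subdifferentiable function and obtain the full characterization (Theorem 3.6). Hamilton–Jacobi equations are treated in §4.

**2. Viscosity subderivatives and sharp fuzzy sum rules.** Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B$, unit sphere $S_X$, and dual $X^*$. We fix a *bornology* $\beta$, that is, an upward directed family of closed, bounded, symmetric sets that covers $X$ and is stable under scalar multiples. Lower semicontinuous functions take values in $(-\infty,+\infty]$. The function $\delta_E$ equals $0$ on $E$ and $+\infty$ elsewhere.

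A real function $g$ is *$\beta$-smooth* on an open set if two conditions hold there. First, $t^{-1}(g(x+th)-g(x))\to\langle\nabla g(x),h\rangle$ as $t\to0$, uniformly for $h$ in each member of $\beta$, for some $\nabla g(x)\in X^*$. Second, $\nabla g$ is continuous from the norm topology to the topology of uniform convergence on members of $\beta$. The class of locally Lipschitz $\beta$-smooth functions is stable under translations, dilations, and substitution into $C^1$ functions of finitely many real variables. A *bump* is a real function with nonempty bounded support.

DEFINITION 2.1 (see [4, 8]). *Let $f$ be lower semicontinuous and finite at $x$. The set $D_\beta f(x)$ of $\beta$-viscosity subderivatives consists of all $\nabla g(x)$, where $g$ is Lipschitz and $\beta$-smooth near $x$ and $f-g$ has a local minimum at $x$. For upper semicontinuous $u$, put $D^\beta u(x):=-D_\beta(-u)(x)$.*

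We may always take $g(x)=f(x)$. By McShane's extension, we may also take $g$ Lipschitz on all of $X$, though it remains smooth only near $x$.

DEFINITION 2.2 (see [2, 4, 16]). *For lower semicontinuous $f_1,\dots,f_N$ and $E\subset X$, put*

$$\Lambda_E:=\lim_{\eta\downarrow0}\ \inf\Big\{\sum_{n=1}^Nf_n(y_n):\ y_n\in E,\ \operatorname{diam}\{y_1,\dots,y_N\}\le\eta\Big\}.$$

*A point $x\in\bigcap_n\operatorname{dom}f_n$ is a uniform local minimum of $(f_1,\dots,f_N)$ if $\sum_nf_n(x)\le\Lambda_E$ for some closed ball $E$ of positive radius centered at $x$.*

*Remark* 2.3. The inequality persists when $E$ is shrunk. The proof of [4, Thm. 2.9] uses uniform lower semicontinuity and minimality on one common ball, which is precisely this condition. A local minimum of $\sum_nf_n$ is uniform if all but one of the $f_n$ are uniformly continuous near it. By passing to convergent subsequences, one sees that the same holds if one of the $f_n$ has compact domain.

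DEFINITION 2.4. *A modulus is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an Osgood modulus if $\int_0^1dr/\omega(r)=\infty$.*

*We say that the rule $(\mathrm F_\omega)$ holds in $X$ if, whenever $x$ is a uniform local minimum of finitely many lower semicontinuous functions $f_1,\dots,f_N$ and $\varepsilon>0$, there are $x_n\in x+\varepsilon B$ and $x_n^*\in D_\beta f_n(x_n)$ such that, for every $n$,*

$$|f_n(x_n)-f_n(x)|<\varepsilon,\qquad \|x_n^*\|\,\omega(\operatorname{diam}\{x_1,\dots,x_N\})<\varepsilon, \tag{2}$$

*and $\|\sum_nx_n^*\|<\varepsilon$.*

The conclusion of [4, Thm. 2.9] is $(\mathrm F_\omega)$ with $\omega(r)=r$. To go further we use the variational principle of Deville, Godefroy, and Zizler.

PROPOSITION 2.5 (see [7, Lem. I.2.5] and [8]). *Let $Z$ be a Banach space and $Y$ a Banach space of bounded continuous functions on $Z$, with $\|\cdot\|_\infty\le\|\cdot\|_Y$. Suppose that $Y$ contains a bump, is stable under dilations of the variable, and is isometrically invariant under translations. If $W$ is proper, lower semicontinuous, and bounded below on $Z$, then $W+g$ attains its minimum for a dense set of $g\in Y$.*

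When $X$ has a Lipschitz $\beta$-smooth bump $b$, we take $Z=X^N$ with the sum norm. We let $Y$ consist of the bounded Lipschitz functions that are $\beta$-smooth in each variable separately, with $\|g\|_Y=\|g\|_\infty+\operatorname{Lip}g$. This space is complete, because its norm controls difference quotients and partial derivatives uniformly. It contains the bump $\prod_nb(y_n)$.

We also need smooth substitutes for the norm. The following is a variant of a standard construction; compare [4, Lem. 2.15].

LEMMA 2.6. *Suppose that $X$ has a Lipschitz $\beta$-smooth bump. There are $L>0$ and bounded $L$-Lipschitz functions $p,p_1,p_2,\dots$ such that*

(i) *$p(0)=0$, $p(y)\ge\min(\|y\|,1)$, and $p$ is $\beta$-smooth on $X\setminus\{0\}$;*

(ii) *$p_j$ is $\beta$-smooth on $X$ and $0\le p_j\le p\le p_j+2^{-j}$.*

*Proof.* Translate and dilate the bump and compose it with a suitable $C^1$ function. This gives a Lipschitz $\beta$-smooth $a:X\to[0,1]$ and an integer $m\geq1$ such that $a(y)=0$ for $\|y\|\le2^{-m}$ and $a(y)=1$ for $\|y\|\ge1$. Put

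$$p_j(y):=\sum_{i=0}^j2^{-i}a(2^iy),\qquad p:=\lim_jp_j.$$

For each $y$, at most $m$ of the derivatives $\nabla a(2^iy)$ are nonzero, so we can take $L=m\operatorname{Lip}a$. Near a point $y\ne0$, all but finitely many terms of the series are constant. If $i\ge0$ is the first index with $2^i\|y\|\ge1$, then $p(y)\ge2^{1-i}\ge\min(\|y\|,1)$. The other assertions are immediate. $\square$

The next theorem sharpens the nonlocal rule of [22]. The penalization arguments in [6, Lem. 3.1] and [4, Lem. 2.8] compare a quadratic penalty at the parameters $t$ and $t/2$. We compare a Lipschitz penalty at all consecutive integers and sum the increments, in the spirit of Struwe's monotonicity argument [18]. Given points $x_n^k$, we write $d_k:=\operatorname{diam}\{x_1^k,\dots,x_N^k\}$.

THEOREM 2.7. *Suppose that $X$ has a Lipschitz $\beta$-smooth bump. Let $f_1,\dots,f_N$ be lower semicontinuous and bounded below, with $\Lambda_X<\infty$, and let $(\varepsilon_k)_{k\ge1}$ be positive numbers. There are $x_n^k\in X$ and $x_n^{*k}\in D_\beta f_n(x_n^k)$ such that*

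$$\|x_n^{*k}\|\le k,\qquad\Big\|\sum_nx_n^{*k}\Big\|\le\varepsilon_k,\qquad\sum_kd_k<\infty,\qquad\sum_nf_n(x_n^k)\to\Lambda_X.$$

*Proof.* Use the functions of Lemma 2.6 and set $c:=1/(2NL)$. For $\mathbf y=(y_1,\dots,y_N)$ and $k\ge0$, define

$$P(\mathbf y):=\sum_{n=2}^Np(y_n-y_1),\qquad W_k(\mathbf y):=\sum_{n=1}^Nf_n(y_n)+ckP(\mathbf y),\qquad M_k:=\inf W_k.$$

If $d$ is the diameter of $\{y_1,\dots,y_N\}$, then $\min(d,1)\le P(\mathbf y)\le NLd$. It follows that $-\infty<M_0\le M_1\le\dots\le\Lambda_X$.

For $k\ge1$, form $\widetilde W_k$ from $W_k$ by replacing $p$ with $p_j$, where $j=j(k)$ is so large that $0\le W_k-\widetilde W_k\le2^{-k}$ on their common domain. Proposition 2.5 gives $g_k\in Y$, with $\|g_k\|_Y\le\min(2^{-k},\varepsilon_k/N)$, such that $\widetilde W_k+g_k$ has a minimizer $\mathbf x^k=(x_1^k,\dots,x_N^k)$. Then

$$W_k(\mathbf x^k)\le M_k+3\cdot2^{-k}, \tag{3}$$

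and therefore

$$c\min(d_k,1)\le W_k(\mathbf x^k)-W_{k-1}(\mathbf x^k)\le M_k-M_{k-1}+3\cdot2^{-k}.$$

The right side is summable, so $\sum_kd_k<\infty$. In particular $d_k\to0$, whence $\liminf_k\sum_nf_n(x_n^k)\ge\Lambda_X$. By (3), the upper limit is at most $\Lambda_X$.

Put $z_n^*:=ck\nabla p_j(x_n^k-x_1^k)$ for $n\ge2$ and $z_1^*:=-\sum_{n\ge2}z_n^*$. Varying only the $n$th coordinate of the minimizer shows that

$$x_n^{*k}:=-z_n^*-\nabla_ng_k(\mathbf x^k)\in D_\beta f_n(x_n^k).$$

We have $\|x_n^{*k}\|\le k/2+2^{-k}\le k$. Since $\sum_nz_n^*=0$, we also have $\|\sum_nx_n^{*k}\|\le\varepsilon_k$. $\square$

THEOREM 2.8. *Suppose that $X$ has a Lipschitz $\beta$-smooth bump and that $x$ is a uniform local minimum of the lower semicontinuous functions $f_1,\dots,f_N$. For all sufficiently large $k$ there are $x_n^k$ and $x_n^{*k}\in D_\beta f_n(x_n^k)$ such that*

$$x_n^k\to x,\qquad f_n(x_n^k)\to f_n(x),\qquad\Big\|\sum_nx_n^{*k}\Big\|\to0,$$

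*and*

$$\|x_n^{*k}\|\le k,\qquad\sum_kd_k<\infty.$$

*Proof.* Shrink the ball $E$ of Definition 2.2 so that each $f_n$ is bounded below on it. The function $q(y):=p(y-x)^2$ is Lipschitz and $\beta$-smooth on $X$, with $\|\nabla q(y)\|\le2L^2\|y-x\|$. Apply Theorem 2.7, with $\varepsilon_k=1/k$, to

$$f_1+q+\delta_E,\quad f_2+\delta_E,\quad\dots,\quad f_N+\delta_E.$$

For this family, $\Lambda_X$ equals $M:=\sum_nf_n(x)$. Thus $x_n^k\in E$ and $\sum_nf_n(x_n^k)+q(x_1^k)\to M$. On the other hand, $d_k\to0$ gives $\liminf_k\sum_nf_n(x_n^k)\ge M$. Hence $q(x_1^k)\to0$, all the $x_n^k$ tend to $x$, and $\sum_nf_n(x_n^k)\to M$. Lower semicontinuity now forces $f_n(x_n^k)\to f_n(x)$ for each $n$.

For large $k$ the points lie in the interior of $E$. After subtracting $\nabla q(x_1^k)$ from $x_1^{*k}$, we have subderivatives of the $f_n$ themselves. Their sum tends to $0$, and their norms are eventually at most $k+1$. Shifting the index by one finishes the proof. $\square$

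LEMMA 2.9. *If $\omega$ is an Osgood modulus, $d_k\ge0$, and $\sum_kd_k<\infty$, then $\liminf_kk\,\omega(d_k)=0$.*

*Proof.* Otherwise $k\omega(d_k)\ge c>0$ for all $k\ge k_0$. For such $k$, the inequality $c/\omega(r)>k$ implies $r<d_k$. Therefore

$$\int_0^1\frac{c\,dr}{\omega(r)}\le\sum_{k\ge0}\operatorname{meas}\{r\in(0,1):c/\omega(r)>k\}\le k_0+\sum_{k\ge k_0}d_k<\infty,$$

a contradiction. $\square$

Combining the last two results gives the announced improvement of (1).

THEOREM 2.10. *If $X$ has a Lipschitz $\beta$-smooth bump, then $(\mathrm F_\omega)$ holds in $X$ for every Osgood modulus $\omega$.*

*Example* 2.11. Theorems 2.8 and 2.10 are optimal in the following sense, whatever $X$ and $\beta$ may be.

(a) If $\omega$ is not an Osgood modulus, then $(\mathrm F_\omega)$ fails for two functions, one of which is uniformly continuous.

(b) Given any positive, nonincreasing, summable sequence $(a_k)$, there is such a pair for which all sequences with the properties in Theorem 2.8 satisfy $d_k>a_k$ eventually.

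*Proof.* (a) Let $G(s):=\int_0^sdr/\omega(|r|)$. This function is odd, increasing, uniformly continuous, and $C^1$ away from $0$. Moreover, $G(s)/s\to\infty$ as $s\to0$. Choose $\ell\in X^*$ of norm one and set

$$f_1:=\delta_{\{\ell\le0\}},\qquad f_2:=-G\circ\ell.$$

The origin minimizes $f_1+f_2$, and the minimum is uniform by Remark 2.3.

Suppose that $x_n^*\in D_\beta f_n(x_n)$, $\|x_2\|\le1$, and $\|x_1^*+x_2^*\|<1/\omega(1)$. No Lipschitz function touches $f_2$ from below at a point of $\ker\ell$. Hence $s:=\ell(x_2)\ne0$ and $x_2^*=-\ell/\omega(|s|)$. In particular $\|x_2^*\|\ge1/\omega(1)$, so $x_1^*\ne0$, which forces $\ell(x_1)=0$. Thus $\|x_1-x_2\|\ge|s|$ and

$$\|x_2^*\|\,\omega(\|x_1-x_2\|)\ge1. \tag{4}$$

(b) Let $\chi(s):=\min\{1,(2-s)_+\}$. Define $\omega(0):=0$ and $1/\omega(r):=1+\sum_j\chi(r/a_j)$ for $r>0$. This is a modulus with $\int_0^1dr/\omega(r)\le1+2\sum_ja_j$ and $\omega(a_k)\le1/(k+1)$. For the pair in (a), inequality (4) and $\|x_2^*\|\le k$ imply $\|x_1-x_2\|>a_k$. $\square$

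The Osgood estimate also carries over to the rules for a subderivative of a sum. The following theorem contains [4, Thms. 2.10 and 2.12]. Its first case adapts the finite-dimensional localization of [2, 4].

THEOREM 2.12. *Suppose that $X$ has a Lipschitz $\beta$-smooth bump and that $\omega$ is an Osgood modulus. Let $f_1,\dots,f_N$ be lower semicontinuous, let $x^*\in D_\beta(\sum_nf_n)(x)$, and let $K\subset X$ be nonempty. Assume either that*

(a) *$K$ is compact, or that*

(b) *$K\in\beta$ and all but one of the $f_n$ are uniformly continuous near $x$.*

*For every $\varepsilon>0$ there are $x_n\in x+\varepsilon B$ and $x_n^*\in D_\beta f_n(x_n)$ satisfying (2) and*

$$\sup_{h\in K}\Big|\Big\langle\sum_nx_n^*-x^*,h\Big\rangle\Big|<\varepsilon.$$

*Proof.* Let $g$ be associated with $x^*$ as in Definition 2.1. In case (b), apply Theorem 2.10 to $(f_1,\dots,f_N,-g)$ with a small parameter $\varepsilon'$. The last subderivative is $-\nabla g(x_{N+1})$, which tends to $-x^*$ uniformly on $K$ as $\varepsilon'\to0$.

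In case (a), enlarge $K$ to a compact, convex, symmetric set and let $\mu:X\to[0,\infty]$ be its gauge. Since $g$ is Lipschitz, its difference quotients at $x$ converge uniformly on $K$. So, for some $\rho>0$,

$$\sum_nf_n(x+h)\ge\sum_nf_n(x)+\langle x^*,h\rangle-\tfrac\varepsilon2\mu(h)\qquad(h\in\rho K).$$

Define $f_{N+1}(x+h):=\frac\varepsilon2\mu(h)-\langle x^*,h\rangle+\delta_{\rho K}(h)$. This function is lower semicontinuous with compact domain, so $x$ is a uniform local minimum of $(f_1,\dots,f_{N+1})$.

Apply Theorem 2.10 with a small parameter $\varepsilon'$. Then $\frac\varepsilon2\mu(x_{N+1}-x)\le\varepsilon'(1+\|x^*\|)$, so we may assume $\mu(x_{N+1}-x)<\rho$. Testing the last subderivative in the directions $\pm h$, for $h\in K$, gives $|\langle x_{N+1}^*+x^*,h\rangle|\le\varepsilon/2$. Together with $\|\sum_{n\le N+1}x_n^*\|<\varepsilon'$, this proves the assertion. $\square$

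**3. Necessity of a smooth bump.** This section is devoted to the following theorem and its consequences.

THEOREM 3.1. *If $X$ has no Lipschitz $\beta$-smooth bump, then there is a bounded Lipschitz function $f:X\to\mathbb R$ with $D_\beta f(x)=\emptyset$ for every $x\in X$.*

Until its proof is complete, we assume that $X$ has no such bump. We first find directions along which all smooth functions are asymptotically constant. We then build a function that can be decreased, from every point and on arbitrarily small scales, by moving in combinations of these directions.

LEMMA 3.2. *There is an ultrafilter $\mathcal U$ on $S_X$ with the following property. If $g$ is Lipschitz and $\beta$-smooth on the open ball of center $x$ and radius $\rho$, and $|t|<\rho$, then*

$$\lim_{u,\mathcal U}g(x+tu)=g(x).$$

*In particular, $u\to0$ weakly along $\mathcal U$.*

*Proof.* It suffices to show that the sets $\{u\in S_X:|g(x+tu)-g(x)|<\eta\}$, for all admissible $g,x,t$ and all $\eta>0$, have the finite intersection property. Otherwise there are finitely many $g_i,x_i,t_i$ and an $\eta>0$ such that

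$$q(y):=\sum_i\big(g_i(x_i+t_iy)-g_i(x_i)\big)^2$$

is at least $\eta^2$ on $S_X$. The function $q$ is Lipschitz and $\beta$-smooth on an open ball about $0$ of radius greater than one, and $q(0)=0$.

Take a Lipschitz $C^1$ function $\tau$ with $\tau(0)=1$ and $\tau=0$ on $[\eta^2/2,\infty)$. Then $\tau\circ q$ vanishes on a shell $\{1-c\le\|y\|\le1\}$ with $c>0$. Its restriction to $B$, extended by zero, is a Lipschitz $\beta$-smooth bump, a contradiction. $\square$

For $\mathbf u=(u_1,\dots,u_n)\in S_X^n$, write $\lim_{\mathbf u}:=\lim_{u_1,\mathcal U}\cdots\lim_{u_n,\mathcal U}$. On bounded real functions, this is the limit along the product ultrafilter $\mathcal U^n$. A statement holds for *almost all* $\mathbf u$ if it holds on a member of $\mathcal U^n$. Put $Q_n:=[-1,1]^n$ and $\mathbf t\cdot\mathbf u:=\sum_it_iu_i$. Equicontinuity and the compactness of $Q_n$ give the following fact.

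(U) *If $F:X\to\mathbb R$ is Lipschitz, then $F(\mathbf t\cdot\mathbf u)$ converges along $\mathcal U^n$ uniformly in $\mathbf t\in Q_n$.*

Let $\mathcal C$ be the set of convex $1$-Lipschitz real functions on $X$. For $\psi\in\mathcal C$, define

$$A_t\psi(x):=\lim_{u,\mathcal U}\psi(x+tu),\qquad T\psi:=\max(A_1\psi,A_{-1}\psi).$$

These operators preserve order and map $\mathcal C$ into itself, and $T\psi\le\psi+1$. Since $u\to0$ weakly, $A_t\psi\ge\psi$. Thus $t\mapsto A_t\psi(x)$ is convex with a minimum at $0$. Also,

$$\lim_{\mathbf u}\psi(x+\mathbf t\cdot\mathbf u)=A_{t_1}\cdots A_{t_n}\psi(x).$$

These observations yield

$$\psi(x)\le\lim_{\mathbf u}\psi(x+\mathbf t\cdot\mathbf u)\le T^n\psi(x)\qquad(\mathbf t\in Q_n), \tag{5}$$

$$\lim_{\mathbf u}\max_\pm\psi(x\pm r\,\mathbf t\cdot\mathbf u)\ge T\psi(x)\qquad(\mathbf t\in\partial Q_n,\ r\ge1). \tag{6}$$

For (6), discard all the factors $A_{\pm rt_i}$ except one with $|t_i|=1$.

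Define a nondecreasing transfinite sequence by

$$\psi_0:=\|\cdot\|,\qquad\psi_{\xi+1}:=T\psi_\xi,\qquad\psi_\lambda:=\sup_{\xi<\lambda}\psi_\xi\quad\text{for limit ordinals }\lambda.$$

A supremum of members of $\mathcal C$ either belongs to $\mathcal C$ or is identically $+\infty$. We stop the recursion if the latter occurs.

The iterated limits above are those of the theory of spreading models [5], and the recursion is an analogue of the Szlenk derivation [19]. The summation in the next lemma follows the way such derivations are used in renorming [15].

LEMMA 3.3. *If $\sup_{n\in\mathbb N}\psi_n(0)=\infty$, then the conclusion of Theorem 3.1 holds.*

*Proof.* Since $0\le\psi_n\le\|\cdot\|+n$, the series

$$\Psi(y):=\sum_{j\ge1}\sum_{n\ge0}4^{-j}2^{-n}\psi_n(2^jy)$$

defines a nonnegative convex Lipschitz function. Put $f:=e^{-\Psi}$, and fix $x$ and $j$. Because $\psi_n(2^jx)\to\infty$, there are $n$ and $\sigma\in\{-1,1\}$ with $A_\sigma\psi_n(2^jx)>\psi_n(2^jx)$. The sum of all the other terms of $\Psi$ is convex and continuous, hence weakly lower semicontinuous. Consequently,

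$$\lim_{u,\mathcal U}f(x+\sigma2^{-j}u)<f(x).$$

As $j$ is arbitrary, Lemma 3.2 shows that no Lipschitz $\beta$-smooth function touches $f$ from below near $x$. $\square$

In the remaining case we use a family of functions obtained from a well-ordering, as in Stone's proof of paracompactness [17].

LEMMA 3.4. *There are $R\ge2$ and nonnegative $2$-Lipschitz functions $(\phi_\alpha)_{\alpha\in I}$ on $X$ with $0<\sum_\alpha\phi_\alpha(x)\le1$ for every $x$, such that*

$$m(x,h):=\sup_{\alpha\in I}\min\{\phi_\alpha(x+h),\phi_\alpha(x-h)\}$$

*satisfies the following for all $x\in X$, $n\ge1$, and $\mathbf t\in\partial Q_n$:*

(i) *$\lim_{\mathbf u}m(x,r\,\mathbf t\cdot\mathbf u)\le m(x,0)$ if $0<r\le1$;*

(ii) *$\lim_{\mathbf u}m(x,r\,\mathbf t\cdot\mathbf u)=0$ if $r\ge R$.*

*Proof. Step 1: a general construction.* Let $I$ be well ordered. Let $c_\alpha:X\to(-\infty,1]$, for $\alpha\in I$, be concave and $1$-Lipschitz, and let $s:X\to[0,1]$ be $1$-Lipschitz. Put

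$$s_\alpha:=\sup\big(\{s\}\cup\{c_\gamma:\gamma<\alpha\}\big),\qquad\phi_\alpha:=(c_\alpha-s_\alpha)_+.$$

Each $\phi_\alpha$ is $2$-Lipschitz. The nonempty intervals $(s_\alpha(x),c_\alpha(x))$ are disjoint subsets of $[0,1]$, so $\sum_\alpha\phi_\alpha(x)\le1$. If $c_\alpha(x)>s(x)$ for some $\alpha$, then $\phi_\alpha(x)>0$ for the first such $\alpha$.

Fix $x,\mathbf t,r$ and write $h:=r\,\mathbf t\cdot\mathbf u$. Suppose that, for both signs,

$$\lim_{\mathbf u}s(x\pm h)\ge s(x),\qquad\lim_{\mathbf u}c_\alpha(x\pm h)=c_\alpha(x)\quad(\alpha\in I). \tag{7}$$

We claim that, for each $\eta>0$, almost all $\mathbf u$ satisfy

$$\min_\pm\phi_\alpha(x\pm h)\le\phi_\alpha(x)+2\eta\quad\text{simultaneously for all }\alpha\in I. \tag{8}$$

Indeed, (7) gives $\lim_{\mathbf u}s_\alpha(x\pm h)\ge s_\alpha(x)$ for each fixed $\alpha$. Divide $I$ into finitely many classes according to the integer part of $s_\alpha(x)/\eta$, and let $\alpha'$ be the first element of the class of $\alpha$. Only finitely many $\alpha'$ occur. Hence almost all $\mathbf u$ satisfy

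$$s_\alpha(x\pm h)\ge s_{\alpha'}(x\pm h)\ge s_{\alpha'}(x)-\eta\ge s_\alpha(x)-2\eta$$

for all $\alpha$ and both signs. By concavity, $c_\alpha(x\pm h)\le c_\alpha(x)$ for at least one sign. This proves (8). In particular, (i) holds whenever (7) holds for $r\le1$.

*Step 2: the recursion never stops.* Since $\mathcal C$ is a set, two of the $\psi_\xi$ coincide. By monotonicity, one of them, say $\psi$, satisfies $T\psi=\psi\ge\|\cdot\|$. Well order $I:=X$ and take

$$s:=0,\qquad c_z(y):=\min\{1,\ 1+\psi(0)-\psi(y-z)\}\quad(z\in X).$$

Then $c_x(x)=1>s(x)$. By (5), condition (7) holds for $r\le1$, which gives (i).

The function $c_z$ is positive only in the open ball of center $z$ and radius $1+\psi(0)$. Thus $m(x,h)=0$ when $\|h\|\ge1+\psi(0)$. Applying (6) to the norm at the origin gives $\lim_{\mathbf u}\|\mathbf t\cdot\mathbf u\|\ge1$. Hence (ii) holds with $R:=2+\psi(0)$.

*Step 3: the recursion stops at $\lambda$.* Let $I$ be the set of pairs $(\xi,a)$, where $\xi<\lambda$ and $a$ is a $1$-Lipschitz affine function with $a\le\psi_{\xi+1}$. Well order $I$ so that pairs with smaller $\xi$ come first. Put $\theta(v):=v$ for $v\le0$ and $\theta(v):=1-e^{-v}$ for $v\ge0$. This function is concave, strictly increasing, and $1$-Lipschitz. Take

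$$s:=\theta\circ\psi_0,\qquad c_{(\xi,a)}:=\theta\circ a.$$

Each member of $\mathcal C$ is the supremum of its $1$-Lipschitz affine minorants, and $\sup_{\xi<\lambda}\psi_{\xi+1}\equiv+\infty$. So, at each $x$, some $c_\alpha(x)$ exceeds $s(x)$. Since $h\to0$ weakly along $\mathcal U^n$, condition (7) holds for every $r>0$. This gives (i), and it gives (8) for every $r>0$.

Let $r\ge1$ and $\alpha=(\xi,a)$. All pairs whose first coordinate is less than $\xi$ precede $\alpha$, so $s_\alpha\ge\theta\circ\psi_\xi$. By (6),

$$\lim_{\mathbf u}\max_\pm s_\alpha(x\pm h)\ge\theta(\psi_{\xi+1}(x))\ge c_\alpha(x).$$

Together with (7), this shows that $\lim_{\mathbf u}\min_\pm\phi_\alpha(x\pm h)=0$ for each fixed $\alpha$. Use this for the finitely many $\alpha$ with $\phi_\alpha(x)>\eta$, and use (8) for the others. We obtain $\lim_{\mathbf u}m(x,h)\le3\eta$ for every $\eta>0$. Thus (ii) holds with $R:=2$. $\square$

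Lemma 3.4 controls only the smaller of $\phi_\alpha(x+h)$ and $\phi_\alpha(x-h)$. We shall make these two values nearly equal for all $\alpha$ at once by the Borsuk–Ulam theorem, which says that an odd continuous map $\partial Q_n\to\mathbb R^{n-1}$ has a zero. The next lemma is a form of the dimension-free width estimates for the $\ell_1$ ball due to Gournay [13] and Tsukamoto [20], and it uses their idea of discarding small coordinates.

LEMMA 3.5. *Let $\Gamma$ be a set, $n\ge2$, and $\eta>0$. Let $F:\partial Q_n\to\ell_\infty(\Gamma)$ be odd and continuous, with $\sum_\gamma|F_\gamma(\mathbf t)|\le(n-1)\eta$ for all $\mathbf t$. Then $\|F(\mathbf t)\|_\infty\le\eta$ for some $\mathbf t$.*

*Proof.* The image of $F$ is a compact subset of $c_0(\Gamma)$. Hence only finitely many coordinates $\gamma_1,\dots,\gamma_M$ ever exceed $\eta$ in absolute value. Put

$$G_i:=\operatorname{sgn}(F_{\gamma_i})\,(|F_{\gamma_i}|-\eta)_+\qquad(1\le i\le M).$$

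These functions are odd and continuous, and at each point at most $n-1$ of them are nonzero. By the Borsuk–Ulam theorem, there is $\mathbf t$ such that $\sum_ii^{\,l}G_i(\mathbf t)=0$ for $l=0,\dots,n-2$. Any family of at most $n-1$ columns of this Vandermonde system is linearly independent. Therefore all $G_i(\mathbf t)$ vanish. $\square$

*Proof of Theorem 3.1.* By Lemma 3.3, we may assume that $C:=1+\sup_{n\in\mathbb N}\psi_n(0)$ is finite. By (5) and (U), for every $n$, almost all $\mathbf u\in S_X^n$ satisfy

$$\|\mathbf t\cdot\mathbf u\|\le C\quad\text{for all }\mathbf t\in Q_n. \tag{9}$$

Take $R$ and $(\phi_\alpha)$ from Lemma 3.4. The function $\phi:=\sup_\alpha\phi_\alpha=m(\cdot,0)$ is $2$-Lipschitz with values in $(0,1]$. Define

$$f(y):=\sum_{j\ge1}w_j\,\phi(R^jy),\qquad w_j:=(2R)^{-j}.$$

Then $f$ is bounded and $2$-Lipschitz, and $\sum_jw_j\le1$.

Suppose that $D_\beta f(x)\ne\emptyset$. There are $\rho>0$ and a Lipschitz function $g$ on $X$, with $g(x)=f(x)$, such that $g$ is $\beta$-smooth and $g\le f$ on the open ball of center $x$ and radius $\rho$. Choose $k\ge1$ with $(C+1)R^{-k}<\rho$, and write $h:=R^{-k}\,\mathbf t\cdot\mathbf u$. We first show that

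$$\lim_{\mathbf u}g(x+h)=g(x)\qquad(n\ge1,\ \mathbf t\in Q_n). \tag{10}$$

By (9), for almost all $(u_1,\dots,u_{n-1})$ the point $y:=x+R^{-k}\sum_{i<n}t_iu_i$ is within $CR^{-k}$ of $x$. So $g$ is $\beta$-smooth on a ball about $y$ of radius greater than $R^{-k}$. Lemma 3.2 gives $\lim_{u_n,\mathcal U}g(y+R^{-k}t_nu_n)=g(y)$, and (10) follows by induction on $n$.

Now put

$$\eta:=\frac15\sum_{j>k}w_j\,\phi(R^jx)>0.$$

Choose $J>k$ with $\sum_{j>J}w_j\le\eta$, and then $n$ with $(n-1)\eta\ge2J$. Apply Lemma 3.4 at the points $R^jx$, with $r=R^{j-k}$, for $1\le j\le J$. Combining its conclusions with (9), (10), and (U), we find a single $\mathbf u\in S_X^n$ such that, for every $\mathbf t\in\partial Q_n$,

$$\|h\|<\rho,\qquad g(x+h)\ge g(x)-\eta, \tag{11}$$

and

$$m(R^jx,R^jh)\le\begin{cases}\phi(R^jx)+\eta,&1\le j\le k,\\ \eta,&k<j\le J.\end{cases} \tag{12}$$

Keep this $\mathbf u$ fixed and set

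$$F_{j,\alpha}(\mathbf t):=\phi_\alpha(R^j(x+h))-\phi_\alpha(R^j(x-h))\qquad(1\le j\le J,\ \alpha\in I).$$

The map $F$ is odd and Lipschitz for the supremum norm, and $\sum_{j,\alpha}|F_{j,\alpha}(\mathbf t)|\le2J$. Lemma 3.5 provides $\mathbf t\in\partial Q_n$ at which all $|F_{j,\alpha}(\mathbf t)|\le\eta$. For the corresponding $h$,

$$\phi(R^j(x+h))\le m(R^jx,R^jh)+\eta\qquad(1\le j\le J).$$

Using (11), (12), and the choice of $J$, we conclude that

$$f(x)-\eta\le g(x+h)\le f(x+h)\le\sum_{j\le k}w_j\,\phi(R^jx)+3\eta=f(x)-2\eta.$$

This is impossible. $\square$

We can now state the main result in its complete form.

THEOREM 3.6. *Let $X$ be a nonzero Banach space, $\beta$ a bornology on $X$, and $\omega$ a modulus. The rule $(\mathrm F_\omega)$ holds in $X$ if and only if $X$ has a Lipschitz $\beta$-smooth bump and*

$$\int_0^1\frac{dr}{\omega(r)}=\infty.$$

*Proof.* Sufficiency is Theorem 2.10, and the integral condition is necessary by Example 2.11. If there is no bump, take $f$ from Theorem 3.1. Every point is a uniform local minimum of $(f,-f)$, yet $f$ has no subderivative anywhere. Thus $(\mathrm F_\omega)$ fails. $\square$

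In the next corollary, the labels in parentheses are those of [4, Rem. 2.16].

COROLLARY 3.7. *The following are equivalent.*

(a) $(H_\beta^-)$ *$X$ has a Lipschitz $\beta$-smooth bump.*

(b) $(T_\beta)$ *For all lower semicontinuous $f_1,\dots,f_N$, every $x^*\in D_\beta(\sum_nf_n)(x)$, every $\varepsilon>0$, and every weak-star neighborhood $V$ of $0$, there are $x_n\in x+\varepsilon B$ with $|f_n(x_n)-f_n(x)|<\varepsilon$ and $x^*\in\sum_nD_\beta f_n(x_n)+V$.*

(c) $(S_\beta^+)$ *For every lower semicontinuous $f$, the points $(x,f(x))$ with $D_\beta f(x)\ne\emptyset$ are dense in the graph of $f$ over its domain.*

(d) $(S_\beta)$ *For every lower semicontinuous $f$, the points $x$ with $D_\beta f(x)\ne\emptyset$ are dense in $\operatorname{dom}f$.*

(e) *Every bounded Lipschitz function on $X$ has a $\beta$-viscosity subderivative at some point.*

*Proof.* Theorem 2.12, with $K$ finite, gives (a)$\Rightarrow$(b). As observed in [4], applying (b) to $0\in D_\beta(f+\delta_{\{x\}})(x)$ gives (c). The implications (c)$\Rightarrow$(d)$\Rightarrow$(e) are immediate, and (e)$\Rightarrow$(a) is Theorem 3.1. $\square$

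Thus all the sum rules of §2 hold under the sole assumption (e) on the space.

**4. Viscosity solutions of Hamilton–Jacobi equations.** Let $\gamma>0$ and $H:X\times X^*\to\mathbb R$, and consider

$$\gamma u+H(x,Du)=0\quad\text{in }X. \tag{13}$$

DEFINITION 4.1 (see [4, 8]). *An upper semicontinuous $u:X\to\mathbb R$ is a $\beta$-viscosity subsolution of (13) if $\gamma u(x)+H(x,x^*)\le0$ whenever $x^*\in D^\beta u(x)$. A lower semicontinuous $v:X\to\mathbb R$ is a $\beta$-viscosity supersolution if $\gamma v(x)+H(x,x^*)\ge0$ whenever $x^*\in D_\beta v(x)$. A $\beta$-viscosity solution is both.*

We do not build any smoothness of $X$ into this definition.

THEOREM 4.2. *Suppose that $X$ has a Lipschitz $\beta$-smooth bump and that $H$ satisfies the following conditions.*

(H1) *On each bounded subset of $X^*$, the function $H(x,\cdot)$ is uniformly continuous in norm, uniformly in $x$.*

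(H2) *There is an Osgood modulus $\omega$ such that, for each $\varepsilon>0$, some $\delta>0$ satisfies*

$$(1+\|x^*\|)\,\omega(\|x-y\|)\le\delta\ \Longrightarrow\ |H(x,x^*)-H(y,x^*)|\le\varepsilon.$$

*If $u$ is a $\beta$-viscosity subsolution of (13) that is bounded above and $v$ is a $\beta$-viscosity supersolution that is bounded below, then $u\le v$.*

*Proof.* By (H1), choose $\varepsilon_k>0$ such that $|H(x,x^*)-H(x,y^*)|\le1/k$ whenever $\|x^*\|,\|y^*\|\le k$ and $\|x^*-y^*\|\le\varepsilon_k$. Apply Theorem 2.7 to $f_1=v$ and $f_2=-u$, for which $\Lambda_X\le\inf(v-u)$. Since $-x_2^{*k}\in D^\beta u(x_2^k)$,

$$\begin{aligned}\gamma\big(v(x_1^k)-u(x_2^k)\big)&\ge H(x_2^k,-x_2^{*k})-H(x_1^k,x_1^{*k})\\&\ge H(x_2^k,x_1^{*k})-H(x_1^k,x_1^{*k})-1/k.\end{aligned}$$

By Lemma 2.9, $(1+k)\omega(d_k)\to0$ along a subsequence. Along it, the last expression tends to $0$ by (H2). The left side tends to $\gamma\Lambda_X$. Hence $\inf(v-u)\ge\Lambda_X\ge0$. $\square$

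*Remark* 4.3. Condition (A) of [4, Thm. 3.2] implies (H1) and (H2) with $\omega(r)=r$. Theorem 4.2 therefore contains that theorem, and it needs no uniform continuity of $u$ or $v$. Treating semicontinuous solutions by a nonlocal sum rule is a known technique, and Osgood's condition is the classical uniqueness condition for ordinary differential equations. Theorem 2.7 allows the two to be combined. For an extension of [4] under structure conditions of the Crandall–Lions type, see [1].

In [4, Ex. 3.7], the equation $u+\|Du\|=0$ is used to illustrate nonuniqueness in spaces with a nowhere $\beta$-differentiable norm. Theorem 3.1 identifies exactly when uniqueness fails.

THEOREM 4.4. *The zero function is the only bounded Lipschitz $\beta$-viscosity solution of $u+\|Du\|=0$ in $X$ if and only if $X$ has a Lipschitz $\beta$-smooth bump.*

*Proof.* Zero is always a solution. If there is a bump, it is the only bounded one by Theorem 4.2. Otherwise, take $f$ from Theorem 3.1 and put $u:=1+\sup f-f$. This function is bounded and Lipschitz. It is a supersolution because $u\ge1$, and a subsolution because $D^\beta u(x)=-D_\beta f(x)=\emptyset$ for every $x$. $\square$
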